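# When Does Myopic Pricing Learn? A Total Variation Criterion and the Role of Risk Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility buys demand reductions at a posted price. It faces an unknown affine demand curve, bounded random shocks, and an observed wholesale price. We determine when the myopic least squares policy, which never explores, learns the optimal price. A risk-neutral myopic utility has no-regret if and only if the wholesale price sequence has infinite total variation. Thus square-summable fluctuations can guarantee learning, while a much larger monotone drift cannot. A risk-sensitive myopic utility, which maximizes a quantile of its revenue, learns almost surely even when the wholesale price is constant. This reverses the conclusion that Khezeli and Bitar drew from simulations of that policy. The results cover all bounded wholesale price sequences when the slope estimate is truncated smoothly. With truncation by projection, the positive results cover sequences that either do not converge or converge at rate $O(t^{-1/2})$.

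## I. Introduction

A utility that runs a price-based demand response (DR) program must discover how its customers react to prices while it is paying them. The simplest approach is *myopic*: fit a demand curve by least squares, post the price that is optimal for the fit, and repeat. Prices may then settle before the slope of the curve has been identified. This failure, known as *incomplete learning*, is the reason most pricing policies include deliberate experiments.

Khezeli and Bitar [1] study this problem for a utility that maximizes a quantile of its revenue. A perturbed myopic policy gives them regret $O(\sqrt T\log T)$. They can drop the perturbations, with regret $O(\log^2T)$, if the wholesale price moves by at least a fixed amount every day. For a constant wholesale price, they report from simulation that the myopic policy has linear regret. Their work leaves a basic question open: exactly when does learning require deliberate exploration?

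*Contribution and Related Work:* We prove three results.

1. The risk-neutral myopic policy has no-regret exactly when the wholesale price has infinite total variation (Theorem 1). The same criterion identifies the vanishing deterministic price perturbations that cure incomplete learning (Corollary 1).
2. The risk-sensitive myopic policy has no-regret without any wholesale price variation (Theorem 2).
3. Under either policy, least squares is consistent whenever price dispersion diverges, however slowly (Proposition 1).

Myopic least squares control goes back to Anderson and Taylor [2]. Lai and Robbins [3] show that it can fail with positive probability, and den Boer and Zwart [4] show the same for pricing. See also Keskin and Zeevi [5], [6]. The closest recent work is by Kaji, Kandori, and Yamamoto [7], [8]. In a stationary Gaussian model, they prove that generic smooth Bayesian rules, and even optimal discounted policies, almost surely fail to learn. Their analysis rests on the multiplicative dynamics of the gap between the current and the average action. We use the same structure, and determine how much forcing it can absorb. Slivkins, Xu, and Zuo [9] characterize the success of greedy policies for finite reward structures.

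The positive results that we know of supply information directly, through diverse covariates [10], [11] or through price variation whose squares have a divergent sum [1], [4], [5], [12]. Theorem 1 shows that, for the myopic policy, such a sum is neither necessary nor sufficient. For general adaptive designs, consistency is guaranteed when dispersion grows faster than $\log t$, and divergence alone is not enough [13]. Proposition 1 removes this rate requirement for myopic pricing.

*Organization:* Section II states the model. Sections III and IV describe the estimators and policies. Section V contains the main results, and Section VI applies them to examples. Proofs are collected in the Appendix.

## II. Model

### A. Responsive Demand Model

Following [1], a price $p_t$ posted in period $t$ elicits the aggregate demand reduction
$$D_t=ap_t+b+\varepsilon_t. \tag{1}$$
The utility knows neither $(a,b)$ nor the distribution function $F$ of the shocks. It knows bounds $0<\underline a<a<\overline a$.

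**Assumption 1.** The shocks are independent and identically distributed with mean zero. They have a bounded density $f$, which is positive inside a bounded interval and zero outside it. In the risk-sensitive case below, $f$ is Lipschitz near $F^{-1}(\alpha)$.

### B. Utility Model

Let $c_t$ be the wholesale price net of the retail price. The sequence $\{c_t\}$ is deterministic and bounded, and $c_t$ is revealed before $p_t$ is chosen. Revenue equals $(c_t-p_t)D_t$. The utility's objective and its maximizer are
$$r_t(p)=(c_t-p)(ap+b+q),\qquad p_t^*=\frac{c_t}{2}-\frac{b+q}{2a}. \tag{2}$$
A *risk-neutral* utility has $q=0$. A *risk-sensitive* utility has $q=F^{-1}(\alpha)$ for some $\alpha\in(0,1)$. In that case, for $p\le c_t$, the objective is the revenue guaranteed with probability $1-\alpha$.

**Assumption 2.** $\liminf_t\,(ac_t+b+q)>0$.

This says that the optimal margin $c_t-p_t^*$ is eventually bounded away from zero. We impose no signs on $b$ or $c_t$. Replacing $(p_t,c_t)$ by their negatives therefore gives the classical monopolist with linear demand and a varying unit cost.

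### C. Performance Metric

The $T$-period regret is
$$\Delta(T)=\sum_{t=1}^T\mathbb E\,[r_t(p_t^*)-r_t(p_t)]=a\sum_{t=1}^T\mathbb E\,(p_t-p_t^*)^2. \tag{3}$$

**Definition 1.** A policy has *no-regret* if $\Delta(T)/T\to0$, and *linear regret* if $\liminf\Delta(T)/T>0$.

## III. Demand Model Learning

### A. Parameter Estimation

Fix any two initial prices $p_1\ne p_2$. A bar over a time-indexed variable denotes its average over periods $1,\dots,t$. The least squares slope is
$$a_t=a+\frac{M_t}{J_t},\qquad M_t=\sum_{k\le t}(p_k-\bar p_t)\varepsilon_k,\qquad J_t=\sum_{k\le t}(p_k-\bar p_t)^2. \tag{4}$$
Define the *price gap* $u_t=p_{t+1}-\bar p_t$, the gain $g_t=t/((t+1)J_{t+1})$, and the prediction error $e_{t+1}=\varepsilon_{t+1}-\bar\varepsilon_t-(a_t-a)u_t$. The usual recursions read
$$\bar p_{t+1}=\bar p_t+\frac{u_t}{t+1},\qquad J_{t+1}=J_t+\frac{t\,u_t^2}{t+1},\qquad a_{t+1}=a_t+g_tu_te_{t+1}. \tag{5}$$

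The utility uses a truncated slope $\hat a_t=\psi(a_t)$. We allow two kinds of truncation.

- *Hard:* $\psi$ is the projection onto $[\underline a,\overline a]$, as in [1]. We set $\mathcal I=(\underline a,\overline a)$.
- *Soft:* $\psi$ is a $C^2$ function with $0<\psi'\le1$. It is the identity on $[\underline a,\overline a]$ and takes values in a compact subset of $(0,\infty)$. We set $\mathcal I=\mathbb R$.

### B. Quantile Estimation

Let $m_t$ be the mean of the numbers $D_k-\hat a_tp_k$, $k\le t$, in the risk-neutral case. In the risk-sensitive case, let it be their $\lceil t\alpha\rceil$-th smallest value. Then $m_t$ estimates $b+q$, and
$$m_t=b+(a-\hat a_t)\bar p_t+h_t, \tag{6}$$
where $h_t$ is the same statistic of the numbers $\varepsilon_k+(a-\hat a_t)(p_k-\bar p_t)$.

Set $\xi_k=\varepsilon_k$ in the risk-neutral case, so that $h_t=\bar\xi_t$. In the risk-sensitive case, set $\xi_k=(\alpha-\mathbf 1\{\varepsilon_k\le q\})/f(q)$.

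## IV. Pricing Policies

### A. Myopic Policy

For $t\ge2$, the myopic policy posts
$$p_{t+1}=\frac{c_{t+1}}2-\frac{m_t}{2\hat a_t}. \tag{7}$$
With hard truncation, the risk-sensitive version is exactly the myopic policy of [1], because the intercept estimate and the residual quantile used there sum to $m_t$. As in [1], the price (7) is not capped. Writing $H_t=a\bar p_t+b+h_t$, we obtain
$$u_t=\frac{c_{t+1}-\bar p_t}{2}-\frac{H_t}{2\hat a_t}. \tag{8}$$

**Lemma 1 (Stability).** Under (7), $p_t$ and $h_t$ are bounded by a deterministic constant. Almost surely,
$$J_t(a_t-a)^2=O(\log t),\qquad h_t=q+\bar\xi_t+o(t^{-0.7}). \tag{9}$$
There is also a constant $\underline H>0$ such that, almost surely, $H_t\ge\underline H$ for all large $t$ and
$$p_{t+1}-p_{t+1}^*=\frac{H_t}{2}\Big(\frac1a-\frac1{\hat a_t}\Big)+o(1). \tag{10}$$

### B. Perturbed Myopic Policy

A perturbed myopic policy adds a deterministic offset $\delta_{t+1}$ to (7), where $\delta_t\to0$. Its prices coincide with those of the myopic policy for the sequence $c_t+2\delta_t$. It therefore needs no separate analysis.

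## V. A Characterization of No-Regret

**Definition 2.** The pair $(\psi,\{c_t\})$ is *admissible* if $\psi$ is soft, or if $\psi$ is hard and $c_t$ either has no limit or equals $c_\infty+O(t^{-1/2})$.

The term $u_t\bar\varepsilon_t$ in (5) can bias the slope estimate when $J_t$ grows slowly. The next lemma controls it.

**Lemma 2 (Price Gaps).** For every compact $\mathcal K\subset\mathcal I$, almost surely,
$$\sum_t t^{-0.47}\,|u_t|\,\mathbf 1\{a_t\in\mathcal K,\ J_t\le\log^4t\}<\infty .$$

Define the event
$$E=\{J_\infty<\infty\text{ and }a_t\text{ converges to a point of }\mathcal I\}.$$

**Proposition 1 (Consistent Parameter Estimation).** Almost surely, $\hat a_t$ converges, and $J_\infty=\infty$ implies $a_t\to a$. For an admissible pair, $\{J_\infty<\infty\}=E$ up to a null set.

It remains to decide when $E$ can occur. On $E$, the price gap obeys a recursion of the form
$$x_{t+1}=(1+\kappa_t\varepsilon_{t+1})\,x_t+B_t+\eta_t+\rho_t. \tag{11}$$
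Here $B_t$ comes from the wholesale price, $\eta_t$ comes from the empirical quantile, and $\rho_t$ is summable.

The following heuristic comes from the theory of random recursions [14]. A positive multiplier with mean one shrinks a typical disturbance. Yet it amplifies a disturbance of size $B$ to order one with probability of order $|B|$. Each such event adds a fixed amount to $J_t$, so the relevant sum should be $\sum|B_t|$. The next lemma gives a rigorous version.

**Lemma 3 (Amplification).** Let $\lambda_t=(\log t)/t$. Suppose that (11) holds with $x_t$ bounded and adapted, $\kappa_t\in[1/L,L]$ adapted, and $B_t$ bounded and deterministic. Suppose that $\eta_t$ is known at time $t+1$ and $|\eta_t|\le L\lambda_t$. Let $G=\{\sum|\rho_t|<\infty\}$.

1. If $\eta\equiv0$ and $\mathbb P(G)>0$, then $\sum|B_t|<\infty$.
2. Let primes denote an independent copy. For some constant $K$, almost surely on $G\cap G'$,
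$$\sum_t\lambda_t\,\mathbf 1\{|x_t|+|x_t'|\ge K\lambda_t\}<\infty .$$

### A. The Exploratory Effect of Wholesale Price Variation

**Theorem 1 (Total Variation Criterion).** Consider the risk-neutral myopic policy.

1. If $\sum_t|c_{t+1}-c_t|=\infty$ and the pair is admissible, then $a_t\to a$ and $p_t-p_t^*\to0$ almost surely. The policy has no-regret.
2. If $\sum_t|c_{t+1}-c_t|<\infty$, then, under either truncation, $\mathbb P(\lim\hat a_t\ne a)>0$. The policy has linear regret.

Both parts hold for every model satisfying Assumptions 1 and 2, and for every pair of distinct initial prices. Applying them to $c+2\delta_t$ gives the following.

**Corollary 1 (Minimal Exploration).** Let $c_t\equiv c$. Let the truncation be soft, or hard with $\delta_t=O(t^{-1/2})$. The risk-neutral perturbed myopic policy has no-regret if and only if $\sum_t|\delta_{t+1}-\delta_t|=\infty$.

### B. The Exploratory Effect of Risk Sensitivity

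**Theorem 2 (Learning Without Exploration).** For every $\alpha\in(0,1)$ and every admissible pair, the risk-sensitive myopic policy satisfies $a_t\to a$ and $p_t-p_t^*\to0$ almost surely. It has no-regret.

In both policies, each shock moves the price through the slope estimate and through $h_t$. For the sample mean, both effects are linear in the shock, and they cancel at one value of the price gap. A quantile responds to an indicator of the shock, so no such cancellation is possible.

## VI. Case Study

The experiment in [1] has $c_t\equiv1.5$, $\alpha=0.1$, $a\ge40$, and $b\ge0$. Its shock is a sum of 1000 truncated normal variables. Taking these to be independent, the shock has a Lipschitz density and standard deviation below $1.27$. Cantelli's inequality gives $q>-4$, so Assumptions 1 and 2 hold.

Theorem 2 therefore applies whenever the true slope lies strictly inside the truncation interval. The suboptimal price observed over $10^4$ periods in [1] is a transient. The theorem does not bound its duration.

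The table compares three wholesale price sequences under soft truncation.

| $c_t-c_\infty$ | Sum of squares | Total variation | Risk-neutral | Risk-sensitive |
|---|---|---|---|---|
| $0$ | finite | finite | linear regret | no-regret |
| $1/\log(t+1)$ | infinite | finite | linear regret | no-regret |
| $(-1)^t/t$ | finite | infinite | no-regret | no-regret |

## VII. Conclusion

Total variation decides whether risk-neutral myopic pricing learns, and quantile estimation supplies enough variation by itself. We have not obtained a rate for the regret, so deliberate exploration may still be valuable over practical horizons. Under hard truncation, our positive results also leave open wholesale prices that converge more slowly than $t^{-1/2}$. There the proofs exclude every failure except convergence of $\hat a_t$ to $\underline a$ or $\overline a$.

## Appendix

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on all shocks through period $t$, including those of any copy. The quantities $u_t$, $J_{t+1}$, and $g_t$ are known at time $t$. The letters $C$ and $\omega$ denote large and small positive deterministic constants, which may change between lines. Constants in almost sure $O(\cdot)$ statements may be random. Outside Appendix D, $B_t=(c_{t+2}-c_{t+1})/2$.

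### A. Proof of Lemma 1

*Boundedness.* By the Cauchy–Schwarz inequality, $J_t(\hat a_t-a)^2\le M_t^2/J_t\le\sum_{k\le t}\varepsilon_k^2$. The numbers defining $h_t$ thus have bounded mean square, so their mean and their $\alpha$-quantile are bounded. By (8), $u_t=-\gamma_t\bar p_t+O(1)$, where $\gamma_t=(1+a/\hat a_t)/2$ lies in a fixed interval $[1/2,\Gamma]$. Hence
$$\bar p_{t+1}=\Big(1-\frac{\gamma_t}{t+1}\Big)\bar p_t+O(1/t).$$
This bounds $\bar p_t$, $u_t$, and $p_t$ deterministically.

*Slope error.* We use [13, Lemma 1(iii)]. For bounded martingale differences $\varepsilon_k$ and predictable regressors $z_k$, it gives
$$\Big(\sum z_k\varepsilon_k\Big)^{\!\top}\Big(\sum z_kz_k^\top\Big)^{-1}\Big(\sum z_k\varepsilon_k\Big)=O\Big(\log\lambda_{\max}\Big(\sum z_kz_k^\top\Big)\Big)$$
almost surely, when the matrix is eventually invertible and its largest eigenvalue diverges. For $z_k=(p_k,1)^\top$, the left side is $J_t(a_t-a)^2+t\bar\varepsilon_t^2$. This proves the first part of (9).

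*Quantile error.* The second part of (9) is trivial in the risk-neutral case. For quantiles we adapt Bahadur's argument [15]. Given affine functions $\ell,\tilde\ell$, put
$$N_t(\ell)=\sum_{k\le t}\mathbf 1\{\varepsilon_k\le\ell(p_k)\},\qquad \hat N_t(\ell)=\sum_{k\le t}F(\ell(p_k)),\qquad V=\sum_{k\le t}|\ell(p_k)-\tilde\ell(p_k)|.$$
Almost surely, for all large $t$ and all $\ell,\tilde\ell$ with coefficients in a fixed bounded set,
$$\big|(N_t-\hat N_t)(\ell)-(N_t-\hat N_t)(\tilde\ell)\big|\le C\big(\sqrt{V\log t}+\log t\big). \tag{12}$$

Indeed, for a fixed pair the difference is a martingale with increments in $[-1,1]$ and predictable variance at most $CV$. By Freedman's inequality [16], such a martingale exceeds $y$ in absolute value while its predictable variance is at most $v$ with probability at most $2e^{-y^2/(2v+2y)}$. Take a union bound over $O(\log t)$ dyadic ranges of $V$ and over the $O(t^4)$ pairs on a grid of mesh $1/t$. The Borel–Cantelli lemma gives (12) on the grid. On the price range, every $\ell$ lies between two grid functions at distance $O(1/t)$. Since $N_t$ is monotone, and $\hat N_t$ and $V$ change by $O(1)$, the general case follows.

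Let $\ell_t(p)=h_t-(a-\hat a_t)(p-\bar p_t)$. Almost surely, no three points $(p_k,\varepsilon_k)$ lie on a nonvertical line, so $N_t(\ell_t)=t\alpha+O(1)$. Consequently,
$$N_t(\ell_t)-N_t(q)=tf(q)\bar\xi_t+O(1).$$
The deviations $\ell_t(p_k)-h_t$ sum to zero, and their squares sum to $O(\log t)$.

Applying (12) with $V=O(t)$ gives $t(F(h_t)-\alpha)=O(\sqrt{t\log t})$. Thus $h_t-q=O(\sqrt{\log t/t})$, and in fact $V=O(\sqrt{t\log t})$. Since $F(x)=\alpha+f(q)(x-q)+O((x-q)^2)$ for all $x$,
$$\hat N_t(\ell_t)-\hat N_t(q)=tf(q)(h_t-q)+O(\log t).$$
A second application of (12) gives $h_t-q-\bar\xi_t=O((\log t/t)^{3/4})$.

*Remaining claims.* Let $\tilde H_t=a\bar p_t+b+q=H_t+o(1)$. By (5) and (8),
$$(t+1)(\tilde H_{t+1}-\tilde H_t)=\tfrac12(ac_{t+1}+b+q)-\gamma_t\tilde H_t+o(1).$$
Hence $\liminf H_t\ge\liminf(ac_t+b+q)/(2\Gamma)>0$. Substituting (6) into (7) gives (10). ∎

Theorem 2 also needs a local estimate for the quantile.

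**Lemma 4.** For $s<t$, put
$$d=h_t-h_s+(a-\hat a_s)(\bar p_t-\bar p_s),\qquad R=\sum_{s<k\le t}\big(\alpha-\mathbf 1\{\varepsilon_k\le\ell_s(p_k)\}\big).$$
For each $\vartheta\in(0,1)$ there is a deterministic $C_\vartheta$ such that, almost surely, for all large $s$ and all $s<t\le s+\log^3s$,
$$|tf(q)d-R|\le\vartheta|R|+C_\vartheta\big(\log s+|\hat a_t-\hat a_s|\sqrt{tJ_t}\big).$$

*Proof.* Let $W=|\hat a_t-\hat a_s|\sqrt{tJ_t}$. We have $\ell_t(p)-\ell_s(p)=d+(\hat a_t-\hat a_s)(p-\bar p_t)$, so $V\le t|d|+W$. Both $d$ and $t^{-1}\sum_{k\le t}|\ell_t(p_k)-q|$ tend to zero, and $|f(x)-f(q)|\le C|x-q|$ for all $x$. Therefore
$$\hat N_t(\ell_t)-\hat N_t(\ell_s)=(f(q)+o(1))\,td+O(W).$$
Also $N_t(\ell_t)-N_t(\ell_s)=R+O(1)$. Both implied constants are deterministic, so (12) yields
$$|tf(q)d-R|\le o(1)\,t|d|+C\big(W+\sqrt{t|d|\log t}+\log t\big).$$
Bound the square root by a small multiple of $t|d|$ plus a large multiple of $\log t$, and rearrange. ∎

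### B. Proof of Lemma 2

Choose a compact interval $\mathcal K'\subset\mathcal I$ whose interior contains $\mathcal K$. Let $T$ be a large power of two. Write $X\lesssim Y$ for $X\le C(\log T)^CY$, and set
$$n=\lceil T^{0.1}\rceil,\qquad \chi=T^{-0.4},\qquad \delta=T^{-0.7}.$$
Let $\nu$ be the first $k\in[T,2T)$ at which one of the following fails, with $\nu=2T$ if there is none:
$$J_k\le\log^4(2T),\quad H_k\ge\underline H,\quad |\bar\varepsilon_k|\le k^{-0.47},\quad |h_k-q-\bar\xi_k|\le k^{-0.7}.$$
We will show that
$$\mathbb E\sum_{T\le k<\nu}|u_k|\,\mathbf 1\{a_k\in\mathcal K\}\lesssim T^{0.45}. \tag{13}$$
The last three conditions hold almost surely for all large $k$, and $J_k$ is nondecreasing. Multiplying (13) by $T^{-0.47}$ and summing over $T$ therefore proves the lemma.

Cut $[T,2T)$ into windows of $n$ periods, the last possibly shorter. Consider a window whose last period is $s^+-1$. Let $s$ be its first time with $a_s\in\mathcal K$ and $s<\nu$. Windows without such a time contribute nothing. Let $\tau$ be the first $k\ge s$ with $k=s^+$, $k=\nu$, or $\sum_{i=s}^ku_i^2>\chi^2$. Define
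$$Q=\sum_{s\le k<s^+\wedge\nu}u_k^2,\qquad X_k=\sum_{s\le i<k\wedge\tau}g_iu_i\varepsilon_{i+1}.$$

For $k<\tau$, induction in (5) gives $|a_k-a_s|\le C\sqrt n\chi$ and
$$|a_k-a_s-X_k|\le C(\sqrt n\chi T^{-0.47}+\chi^2)\le C\delta .$$
Also $|\bar p_k-\bar p_s|+|H_k-H_s|\le C\delta$. Hence, for $k<\tau$,
$$u_k=\frac{c_{k+1}-\bar p_s}{2}-\frac{H_s}{2\psi(a_s+X_k)}+O(\delta),$$
with a deterministic implied constant.

Run a second copy of the system from time $s$ with fresh shocks, and let $Z=X-X'$. The wholesale price cancels from $u_k-u_k'$. Since $\psi'$ is bounded below on $\mathcal K'$,
$$|Z_k|\le C(|u_k|+|u_k'|+\delta)\qquad\text{for }k<\tau\wedge\tau'.$$

Let $\phi(0)=\phi'(0)=0$ and $\phi''(z)=1/(|z|+\delta)$. Then $\phi(z)\le|z|\log(1+|z|/\delta)$, and $\phi(Z_k)$ is a submartingale. For $k<\tau\wedge\tau'$, the increment of $Z$ is at most $C(|u_k|+|u_k'|)$ in size. Its conditional variance is $\gtrsim u_k^2+u_k'^2$. Taylor's theorem gives
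$$\mathbb E_k\phi(Z_{k+1})-\phi(Z_k)\gtrsim\frac{(|u_k|+|u_k'|)^2}{|u_k|+|u_k'|+\delta}\ge|u_k|-\delta .$$
Summing, and using the conditional independence of the copies,
$$\sum_k\mathbb E_s\big[|u_k|\mathbf 1\{k<\tau\}\big]\,\mathbb P_s(k<\tau)\lesssim\mathbb E_s|Z_{s^+}|+n\delta\lesssim(\mathbb E_sQ)^{1/2}+n\delta .$$

If $\mathbb P_s(\tau<s^+)\le1/2$, we may drop the factor $\mathbb P_s(k<\tau)$. Otherwise we use $\sum_{s\le k<\tau}|u_k|\le\sqrt n\chi$. In both cases,
$$\mathbb E_s\sum_{s\le k<\tau}|u_k|\lesssim(\mathbb E_sQ)^{1/2}+n\delta+\sqrt n\chi\,\mathbb P_s(\tau<s^+).$$
Terms with $\tau\le k<s^+\wedge\nu$ exist only if $Q>\chi^2$. They then sum to at most $\sqrt{nQ}\le\sqrt nQ/\chi$.

The values of $Q$ over all windows have sum $\lesssim1$. The event $\tau<s^+$ requires $Q>\chi^2$ or $\tau=\nu$, and the latter happens in at most one window. By the Cauchy–Schwarz inequality, the left side of (13) is
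$$\lesssim\sqrt{T/n}+T\delta+\sqrt n/\chi\lesssim T^{0.45}. \qquad∎$$

### C. Proof of Proposition 1

*Step 1: Convergence.* Let $y_t=a+(J_t/J_{t+1})(a_t-a)$, so that $a_{t+1}=y_t+g_tu_t(\varepsilon_{t+1}-\bar\varepsilon_t)$. Take a compact interval in $\mathcal I\setminus\{a\}$ with rational endpoints. Let $\phi$ be a monotone $C^2$ function with $\phi'\ne0$ inside this interval, equal to $0$ on the side containing $a$ and to $1$ on the other side. Then $\phi(y_t)\le\phi(a_t)$, and
$$\phi(a_{t+1})-\phi(y_t)=\phi'(y_t)g_tu_t\varepsilon_{t+1}-\phi'(y_t)g_tu_t\bar\varepsilon_t+O(g_t^2u_t^2). \tag{14}$$

By (5), $\sum u_t^2/J_{t+1}^{3/2}\le C$, and hence $\sum g_t^2u_t^2\le C$. The first and last terms in (14) therefore form convergent series.

For the middle term, note that $J_{t+1}/J_t\to1$. So, for large $t$, $\phi'(y_t)\ne0$ forces $a_t$ into a fixed compact subset of $\mathcal I$. Lemma 2 handles the times with $J_t\le\log^4t$. At the other times,
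$$g_t|u_t\bar\varepsilon_t|\le u_t^2/J_{t+1}^{3/2}+\bar\varepsilon_t^2/\log^2t,$$
and the sum of the right side has finite expectation.

It follows that $\phi(a_t)+\sum_{k<t}[\phi(a_k)-\phi(y_k)]$ converges. The sum is nondecreasing and $\phi$ is bounded, so both parts converge. This holds simultaneously for all rational intervals. Hence $a_t$ either converges in $\mathcal I$, or its projection onto the closure of $\mathcal I$ tends to an end of $\mathcal I$, possibly infinite. In each case $\hat a_t$ converges.

Suppose that $a_t\to x\in\mathcal I\setminus\{a\}$, and choose $\phi$ with $\phi'(x)\ne0$. Convergence of the sum gives $\sum(J_{t+1}-J_t)/J_{t+1}<\infty$. Thus $J_\infty<\infty$.

*Step 2: The ends of $\mathcal I$.* Consider the event that the upper end is approached; the lower end is symmetric. Then $\hat a_t\to a^+:=\sup\psi$, and (9) gives $J_t=O(\log t)$. Let $U_i=\sum_{2^i\le k<2^{i+1}}u_k^2$, so that $\sum_{i\le n}U_i=O(n)$. By (5), $\bar p_t$ converges to some $p^\circ$.

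Average (8) over time. With $\gamma=(1+a/a^+)/2$, this gives
$$\gamma p^\circ=\lim_t\frac{\bar c_t}{2}-\frac{b+q}{2a^+}.$$
Thus $p^\circ$ is deterministic.

Put $x_j=2^{j/2}|\bar p_{2^j}-p^\circ|$ and $z_j=2^{j/2}|\bar\varepsilon_{2^j}|$. From (5),
$$x_j\le\sum_{i\ge j}2^{(j-i)/2}\sqrt{U_i},\qquad\text{so}\qquad\sum_{j\le n}x_j^2=O(n).$$
Since $\mathbb Ez_j^2$ is constant, Fatou's lemma gives $\liminf n^{-1}\sum_{j\le n}z_j^2<\infty$. Hence $x_j+z_j$ is bounded along a random subsequence.

Now write
$$M_t=\sum_{k\le t}(p_k-p^\circ)\varepsilon_k-t(\bar p_t-p^\circ)\bar\varepsilon_t .$$
Because $p^\circ$ is deterministic, the sum is a martingale. By the martingale strong law, it is $o\big(J_t+t(\bar p_t-p^\circ)^2\big)+O(1)$. Along the subsequence, therefore, $a_t-a=o(1)+O(1/J_t)$. Under soft truncation this contradicts $a_t\to\infty$. Under hard truncation it forces $J_\infty<\infty$.

*Step 3: Admissible pairs with hard truncation.* On the event of Step 2 we now have $\sum u_t^2<\infty$. By (8), $c_t$ converges, so admissibility gives $c_t=c_\infty+O(t^{-1/2})$. The dual Hardy inequality,
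$$\sum_t\Big(\sum_{k\ge t}|u_k|/k\Big)^2\le4\sum_ku_k^2,$$
shows that $\bar p_t-p^\circ$ is square-summable. Since $\hat a_t\le\overline a$ and eventually $H_t>0$, (8) gives
$$u_t\le\frac{c_{t+1}-c_\infty}{2}-\gamma(\bar p_t-p^\circ)-\frac{h_t-q}{2\overline a}.$$
Together with (9), this yields $\sum_t(\bar\xi_t-Ct^{-1/2})_+^2<\infty$.

On the other hand, $\limsup_T\min_{T\le t\le2T}\sqrt t\,\bar\xi_t$ is a tail random variable. By Donsker's theorem, it exceeds each constant with positive probability. It is thus almost surely infinite, and the last series diverges. The event of Step 2 is therefore null. ∎

### D. Proof of Lemma 3

Fix $R$, and let $\tau$ be the first $t$ with $\sum_{k<t}|\rho_k|>R$. By (11), $\rho_t$ is bounded, so $\sum_{t<\tau}|\rho_t|\le R+C$. For an independent copy, let $Z_t=x_t-x_t'$. The deterministic term cancels:
$$Z_{t+1}=Z_t+\zeta_t+(\eta_t-\eta_t')+(\rho_t-\rho_t'),\qquad\zeta_t=\kappa_tx_t\varepsilon_{t+1}-\kappa_t'x_t'\varepsilon_{t+1}'.$$

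*Part 1.* Choose $R$ so that $\pi:=\mathbb P(\tau=\infty)>0$. Since $Z$ is bounded, telescoping $|Z_t|$ gives
$$\sum_t\mathbb E\Big[\mathbf 1\{t<\tau\wedge\tau'\}\big(\mathbb E_t|Z_t+\zeta_t|-|Z_t|\big)\Big]<\infty .$$
The inner difference is nonnegative. By Jensen's inequality and the triangle inequality, it is also at least $4\omega_0|x_t|-2|Z_t|$, where $\omega_0=\mathbb E|\varepsilon_1|/(4L)$. Hence
$$\sum_t\mathbb E\Big[|x_t|\,\mathbf 1\{t<\tau\wedge\tau',\ |x_t-x_t'|\le\omega_0|x_t|\}\Big]<\infty. \tag{15}$$

Let $\mu_t$ be the largest $\mu\ge0$ with $\mathbb P(t<\tau,\ |x_t|\ge\mu)\ge\pi/4$. If $\mu_t>0$, then for some $i\ge0$,
$$\mathbb P\big(t<\tau,\ 2^i\mu_t\le|x_t|<2^{i+1}\mu_t\big)\ge2^{-i/2}\pi/16 .$$
Partition this range of $x_t$ into a bounded number of intervals of length at most $\omega_02^i\mu_t$. By independence and the Cauchy–Schwarz inequality, both copies are unstopped and lie in the same interval with probability at least $\omega2^{-i}$. The $t$-th term of (15) is thus at least $\omega\mu_t$. So $\sum\mu_t<\infty$.

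The event $\{\tau=\infty,\ |x_t|\le\mu_t,\ |x_{t+1}|\le\mu_{t+1}\}$ has probability at least $\pi/2$. On it, $|B_t|\le\mu_{t+1}+C\mu_t+|\rho_t|$. Therefore
$$\tfrac\pi2|B_t|\le\mu_{t+1}+C\mu_t+\mathbb E\big[|\rho_t|\mathbf 1\{\tau=\infty\}\big],$$
and the right side is summable.

*Part 2.* Let $\Psi(y)=(\sqrt{|y|}-1)_+^2$. This function is convex and 1-Lipschitz, with $\Psi''(y)=|y|^{-3/2}/2$ for $|y|>1$. Put $\Lambda_t=K_0\lambda_t$ and $y=Z_t/\Lambda_t$. We claim that there are $\omega_1>0$ and $K_1$, independent of $K_0$, such that
$$\mathbb E_t\Psi(y+\zeta_t/\Lambda_t)-\Psi(y)\ge\omega_1 \tag{16}$$
whenever $|y|\ge1$ or $|x_t|+|x_t'|\ge K_1\Lambda_t$.

By Jensen's inequality, we may drop the term of $\zeta_t$ belonging to the smaller of $|x_t|$ and $|x_t'|$. This leaves $\mathbb E\Psi(y+\beta\varepsilon_1)$, with $|\beta|\ge(|x_t|+|x_t'|)/(2L\Lambda_t)\ge|y|/(2L)$. For each sign of $\beta$, this expectation is nondecreasing in $|\beta|$.

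If $|y|\ge1$, reduce to $|\beta|=|y|/(2L)$. The Taylor remainder is nonnegative, and on $\{y\beta\varepsilon_1>0\}$ it is at least $\omega|y|^{-3/2}\beta^2\varepsilon_1^2$. The gain is therefore at least $\omega\sqrt{|y|}$. If $|y|<1$, then $\Psi(y)=0$, and it suffices to take $K_1$ large. This proves (16).

Choose $K_0=4L/\omega_1$, so that $|\eta_t-\eta_t'|\le\omega_1\Lambda_t/2$. The functions $\Psi_t(z)=\Lambda_t\Psi(z/\Lambda_t)=(\sqrt{|z|}-\sqrt{\Lambda_t})_+^2$ increase with $t\ge3$. Hence
$$\mathbb E_t\Psi_{t+1}(Z_{t+1})-\Psi_t(Z_t)\ge\frac{\omega_1}2\Lambda_t\mathbf 1\{|x_t|+|x_t'|\ge K_1\Lambda_t\}-\mathbb E_t|\rho_t-\rho_t'|.$$
In the case not covered by (16), this holds because $\Psi_t(Z_t)=0$. Sum up to $\tau\wedge\tau'$, take expectations, and use $0\le\Psi_t(Z_t)\le C$. Letting $R\to\infty$ proves the claim with $K=K_0K_1$. ∎

### E. Proof of Theorem 1, Part 1

It suffices to show that $\mathbb P(E)=0$. Proposition 1 then gives $a_t\to a$, and (10), (3), and bounded convergence finish the proof. The same reduction applies to Theorem 2.

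On $E$, for either policy, (8) gives
$$u_{t+1}-u_t=B_t-\frac{u_t}{2(t+1)}-\frac{H_{t+1}-H_t}{2\hat a_{t+1}}+\frac{H_t}{2}\Big(\frac1{\hat a_t}-\frac1{\hat a_{t+1}}\Big).$$
Expand $1/\psi$ and use (5). With $\kappa_t=g_tH_t\psi'(a_t)/(2\hat a_t^2)$, we obtain
$$u_{t+1}=(1+\kappa_t\varepsilon_{t+1})u_t+B_t-\frac{h_{t+1}-h_t}{2\hat a_{t+1}}+O\big(u_t^2+t^{-0.47}|u_t|\big). \tag{17}$$
On $E$, the remainder is summable by Lemma 2, and $\kappa_t$ has a positive limit.

Suppose that $\mathbb P(E)>0$. For large $L$, the subevent $E_L$ on which $\kappa_t$ eventually stays in $[1/L,L]$ has positive probability. Redefine $\kappa_t$ as $1$ whenever it is undefined or outside this interval. Equation (17) still holds on $E_L$ for large $t$.

In the risk-neutral case, $h_{t+1}-h_t=(\varepsilon_{t+1}-\bar\varepsilon_t)/(t+1)$. Define the bounded process
$$x_t=u_t-\theta_t,\qquad\theta_t=\frac1{2\hat a_t\kappa_t(t+1)}.$$
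On $E_L$, (17) becomes
$$x_{t+1}=(1+\kappa_t\varepsilon_{t+1})x_t+B_t-(\theta_{t+1}-\theta_t)+O\big(u_t^2+t^{-0.47}|u_t|+|\bar\varepsilon_t|/t\big).$$
The increments of $a_t$, $H_t$, and $g_t$ are $O(|u_t|+|u_{t+1}|+1/t)$. Thus $\theta_{t+1}-\theta_t=O\big((|u_t|+|u_{t+1}|+1/t)/t\big)$, which is summable. Lemma 3, Part 1, gives $\sum|B_t|<\infty$, contrary to hypothesis. ∎

### F. Proof of Theorem 2

Suppose again that $\mathbb P(E_L)>0$. Lemma 4, applied to consecutive times, shows that on $E_L$,
$$|h_{t+1}-h_t|\le C\lambda_t+O(|u_t|/\sqrt t). \tag{18}$$
Increase $L$ if needed, and let $\eta_t$ be the projection of $-(h_{t+1}-h_t)/(2\hat a_{t+1})$ onto $[-L\lambda_t,L\lambda_t]$. By (17), (18), and Lemma 2, the process $x_t=u_t$ satisfies (11) with $\rho_t$ summable on $E_L$. For an independent copy, Lemma 3 gives
$$\sum_t\lambda_t\mathbf 1\{|u_t|+|u_t'|\ge K\lambda_t\}<\infty\quad\text{a.s. on }E_L\cap E_L'. \tag{19}$$
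We show that this series diverges.

Partition the large integers into consecutive windows $[s,s+n]$ with $n=\lceil K'\log^2s\rceil$. The constant $K'$ is chosen below. Call a window *quiet* if the indicator in (19) vanishes throughout it. Let $\tilde u_k$ be the projection of $u_k$ onto $[-K\lambda_s,K\lambda_s]$. For $t$ in the window, define the martingales
$$S_t=\sum_{s<k\le t}\xi_k,\qquad Y_t=s\sum_{s\le k<t}\kappa_k\tilde u_k\varepsilon_{k+1}-\frac{S_t}{2\hat a_s}.$$

*Step 1: A quiet window confines $Y-Y'$.* Work on $E_L\cap E_L'$, in a quiet window with $s$ large. By (5), $\hat a_t-\hat a_s=O(n\lambda_s)$ and $\bar p_t-\bar p_s=o(1/s)$. Also $|\ell_s(p_k)-q|\le s^{-1/4}$ for $s<k\le s+n$.

The probability that five of the shocks at these times lie within $s^{-1/4}$ of $q$ is $O(n^5s^{-5/4})$, which is summable in $s$. Almost surely, therefore, $R=f(q)S_t+O(1)$ in Lemma 4. After enlarging $C_\vartheta$, that lemma yields
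$$|s(h_t-h_s)-S_t|\le\vartheta|S_t|+C_\vartheta\log s .$$

Sum (17) from $s$ to $t-1$. The remainders total $o(1/s)$. By (18), so does the error from replacing each $\hat a_{k+1}$ by $\hat a_s$. Subtracting the same identity for the copy cancels the wholesale price and leaves
$$|Y_t-Y_t'|\le C(K+C_\vartheta)\log s+C\vartheta(|S_t|+|S_t'|). \tag{20}$$

*Step 2: Such confinement often fails.* The bounds in this step hold for every history. The variable $\xi_1$ takes two values, while $\varepsilon_1$ has a density. Their correlation is thus less than one in absolute value. Consequently, each increment of $Y-Y'$ has conditional variance at least a constant $\omega>0$. Each increment is also at most $CK\log s$ in size. Optional stopping gives, for every $y>0$,
$$\mathbb P_s\Big(\max_t|Y_t-Y_t'|\le y\Big)\le\frac{(y+CK\log s)^2}{\omega n}. \tag{21}$$

By Doob's inequality, there is a constant $R_0$ with
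$$\mathbb P_s\Big(\max_t(|S_t|+|S_t'|)>R_0\sqrt n\Big)\le\frac14 .$$
Set $y=C(K+C_\vartheta)\log s+C\vartheta R_0\sqrt n$. Choose $\vartheta$ small and then $K'$ large, so that (21) is at most $1/4$. The event $\mathcal A_s$ that (20) fails somewhere in the window then satisfies $\mathbb P_s(\mathcal A_s)\ge1/2$.

*Step 3: Summation.* Over the starting points of the windows, $\sum_s\lambda_s$ is comparable to $\sum_t1/(t\log t)=\infty$. A sum of bounded nonnegative adapted variables diverges almost surely whenever the sum of their conditional means does. Hence $\sum_s\lambda_s\mathbf 1_{\mathcal A_s}=\infty$ almost surely.

On $E_L\cap E_L'$, each late window in which $\mathcal A_s$ occurs is not quiet. It therefore contributes at least $\lambda_s/2$ to the series in (19). Since $\mathbb P(E_L\cap E_L')=\mathbb P(E_L)^2>0$, this contradicts (19). ∎

### G. Proof of Theorem 1, Part 2

We steer the system toward a wrong price with a finite sequence of shocks, and then show that it can stay there.

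Let $c_\infty=\lim c_t$, $p^*=\lim p_t^*$, and $V_t=\sum_{k\ge t}|B_k|\to0$. Here $H_t=\bar D_t$, and $D^*:=ap^*+b=a(c_\infty-p^*)$ is positive by Assumption 2. Call a time $t$ *near* if
$$\max\{|\bar p_t-p^*|,\ |\bar\varepsilon_t|,\ |u_t|,\ V_t,\ 1/t\}\le r .$$
At a near time, $H_t=D^*+O(r)$, and (8) gives $\hat a_t=a+O(r)$. Fix $r$ small. Then truncation is inactive at times $t$ and $t+1$, whatever the next shock. Every prediction error with $|e_{t+1}|\le r$ is produced by a shock in the interior of the support.

Define
$$v_t=u_t-\frac{a_tJ_t}{tH_t}=p_{t+1}-\frac{\sum_{k\le t}p_kD_k}{\sum_{k\le t}D_k}.$$
At a near time, $p_{t+1}=(c_{t+1}+\bar p_t-H_t/a_t)/2$ and $H_{t+1}=H_t+(a_tu_t+e_{t+1})/(t+1)$. Substituting (5) gives
$$p_{t+2}-p_{t+1}=B_t+\frac{g_tH_te_{t+1}}{2a_ta_{t+1}}\,v_t .$$
The demand-weighted mean price moves by $D_{t+1}v_t/((t+1)H_{t+1})$. We obtain the exact recursion
$$v_{t+1}=A_tv_t+B_t,\qquad A_t=\frac{tH_t}{(t+1)H_{t+1}}+\frac{g_tH_te_{t+1}}{2a_ta_{t+1}}. \tag{22}$$
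Our target is the price $p^\circ=p^*+r/2$.

*Step 1: Damping.* There is $x_1>0$ with the following property. Suppose that $s$ is near and
$$|\bar p_s-p^\circ|\le r/4,\qquad|\bar\varepsilon_s|\le7r/8,\qquad|v_s|+V_s+J_s/s\le x_1 .$$
Prescribe $e_{t+1}=-|v_t|$ for $t\ge s$. Then all later times are near, $J_t\le2J_s$, and $\sum_{t\ge s}v_t^2\le J_s$. Moreover, $\bar p_t$ and $\bar\varepsilon_t$ move by at most $C\sqrt{J_s/s}$.

We argue by induction. While times are near, $J_t\le2J_s$, and $|v_t|\le x_1$, we have $D_{t+1}>0$ and $0\le A_t\le1-\omega|v_t|/J_s$. By (22),
$$|v_{t+1}|+\frac{\omega}{J_s}\sum_{k=s}^tv_k^2\le x_1 .$$
Since $u_k=v_k+O(J_s/k)$, it follows that $|u_{t+1}|\le Cx_1$ and $\sum_{k=s}^tu_k^2\le Cx_1J_s$. The increments of $\bar p_k$ and $\bar\varepsilon_k$ are $O((|u_k|+|v_k|)/k)$, so the Cauchy–Schwarz inequality bounds their total movement as claimed. For small $x_1$, the induction closes.

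*Step 2: Reaching the target.* Put
$$\tilde a=\frac{ap^\circ+b+r/2}{c_\infty-p^\circ},\qquad\tilde b=\tilde a(c_\infty-2p^\circ).$$
Prescribe the demands $D_k=\tilde ap_k+\tilde b$ from $k=1$. The required shocks are $O(r)$, so they lie inside the support. The fitted line is always $(\tilde a,\tilde b)$. Along this path,
$$p_t\to p^\circ,\qquad\bar\varepsilon_t\to r/2,\qquad J_t/t\to0,\qquad v_t\to0 .$$

At a sufficiently late time, switch to the rule of Step 1. From then on, $J_t$ stays strictly below some constant $j_*$, and $v_t\to0$. The state depends continuously on finitely many shocks, and their density is positive. Thus, for every $x>0$ and every large $t$, there is positive probability that $t$ is near and
$$|\bar p_t-p^\circ|<r/16,\qquad r/4<\bar\varepsilon_t<3r/4,\qquad|v_t|<x,\qquad J_t<j_* . \tag{23}$$

*Step 3: Making the multiplier positive.* Assume, for a contradiction, that $\bar p_t\to p^*$ almost surely. Choose $j_0$ so that $A_t\in[1/4,2]$ for every shock whenever $t$ is near and $J_t>j_0$. Let $j_1=\max\{j_*,2j_0+3\}$. We claim that, for every $x>0$, there are arbitrarily large $t$ which, with positive probability, are near and satisfy
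$$|\bar p_t-p^\circ|<r/8,\qquad-2t^{-0.45}<\bar\varepsilon_t<7r/8,\qquad|v_t|<x,\qquad j_0<J_t<j_1 . \tag{24}$$

Start from (23). If $J_t>j_0$, there is nothing to prove. Otherwise, choose a constant $x_2>0$ so small that $|A_k|x_2\le x_1/2$ at all near times. We may assume $x<x_2$. Let the system run until the first $s>t$ at which
$$J_s>j_0,\qquad|v_s|>x_2,\qquad\text{or}\qquad\Big|\sum_{t<k\le s}\varepsilon_k\Big|>s^{0.55}.$$
Through time $s$, all times are near and $\bar p$ moves by $O(t^{-1/2})$. Our assumption therefore forces $s<\infty$. By Hoeffding's inequality, the probability that the third condition ever holds tends to zero with $t$. Work on its complement.

If $J_s\le j_0$, prescribe zero prediction errors. By (22), $v$ then changes by $o(1)$ over any bounded number of steps, so $|u|\ge x_2/2$ there. Thus $J$ enters $(j_0,j_0+1]$ in a bounded number of steps. In either case, Step 1 now produces $|v|<x$ within $(j_0+1)/x^2+1$ further steps, with $J\le2j_0+2$.

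The number of prescribed steps is bounded independently of $t$, so they change $\bar p$ and $\bar\varepsilon$ by $O(1/s)$. This reaches (24). The inequalities are strict, so they hold with positive probability.

*Step 4: Staying at the target.* Start from (24). Constants may now depend on $j_1$, but not on $x$ or $t$. For a small constant $x_0$, let $\tau$ be the first $s\ge t$ at which
$$|v_s|>x_0,\qquad J_s>j_1+1,\qquad\text{or}\qquad\Big|\sum_{t<k\le s}\varepsilon_k\Big|>s^{0.55}.$$
For large $t$, every $s\in[t,\tau)$ is near, with $|\bar p_s-p^\circ|\le r/4$ and $\bar\varepsilon_s\ge-3s^{-0.45}$. By (22),
$$A_s=1+\frac{g_sH_s}{2a_s^2}(\varepsilon_{s+1}-\bar\varepsilon_s)+O(|v_s|+1/s).$$
For $x_0$ small and $t$ large, it follows that
$$\mathbb E_sA_s\le1+C(|v_s|+s^{-0.45}),\qquad\mathbb E_s(A_s-1)^2\ge\omega .$$

Let $\Phi_s(y)=y-y^{3/2}+s^{-0.4}y^{3/4}$. On $[0,4/9]$ this function is increasing, concave, and at least $y/3$. Since $A_s\in[1/4,2]$, Taylor's theorem at $y=|v_s|$ gives
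$$\mathbb E_s\Phi_s(A_sy)-\Phi_s(y)\le C\big(y+s^{-0.4}y^{3/4}\big)\big(y+s^{-0.45}\big)-\omega\big(y^{3/2}+s^{-0.4}y^{3/4}\big).$$
For $x_0$ small and $t$ large, the right side is at most $-\omega y^{3/2}/2$. Adding $|B_s|$ to the argument raises $\Phi_s$ by at most $|B_s|+s^{-0.4}|B_s|^{3/4}$. Also $\Phi_{s+1}\le\Phi_s$. Summing and applying Hölder's inequality,
$$\frac{x_0}{3}\,\mathbb P_t(\tau<\infty,\ |v_\tau|>x_0)+\frac\omega2\,\mathbb E_t\sum_{t\le s<\tau}|v_s|^{3/2}\le\Phi_t(x)+V_t+CV_t^{3/4}.$$

The right side is arbitrarily small for small $x$ and large $t$. The first stopping condition is therefore unlikely. So is the second, by Markov's inequality, since it requires $\sum_{t\le s<\tau}u_s^2>1$ and $u_s=v_s+O(1/s)$. The third is unlikely by Hoeffding's inequality.

Thus $\tau=\infty$ with positive probability. On this event, $|\bar p_s-p^*|\ge r/4$ for all $s\ge t$, contradicting the assumption of Step 3.

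We conclude that, with positive probability, $\bar p_t$ does not converge to $p^*$. By Proposition 1 and (10), on this event $\hat a_t$ has a limit other than $a$, and $\liminf|p_t-p_t^*|>0$. Fatou's lemma applied to (3) gives $\liminf\Delta(T)/T>0$. ∎
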